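\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Block Size for Frobenius Concentration\\ of the Resolvent under Convex Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\in\M_{p,n}$, with $p=O(n)$, be a convexly concentrated random matrix whose columns have bounded means and form independent blocks of size at most $b$. For fixed $z\in\CC\setminus[0,\infty)$, let $Q^z=(zI_p-\frac1nXX^T)^{-1}$. We show that the largest possible standard deviation of $\tr(AQ^z)$, over all such $X$ and all $A$ with $\|A\|\le1$ and $\|A\|_F^2\le r$, $1\le r\le n$, is of order $\sqrt{r/n}\,(n/r)^{\Theta((b/n)^{1/4})}$. In particular, the Gaussian rate $\|A\|_F/\sqrt n$ holds throughout this class if and only if $b=O(n/\log^4n)$.
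\end{abstract}

\section*{Introduction}

Given a random matrix $X=(x_1,\dots,x_n)\in\M_{p,n}$ and $z\in\CC\setminus\R_+$, where $\R_+=[0,\infty)$, consider the resolvent
\[
Q^z\equiv\Big(zI_p-\frac1nXX^T\Big)^{-1}.
\]
For a deterministic matrix $A$, the map $X\mapsto\tr(AQ^z)$ is $O(\|A\|_F/\sqrt n)$-Lipschitz. If all Lipschitz functions of $X$ concentrate as they do for a Gaussian matrix, then
\begin{equation}\label{eq:frob}
\sd\big(\tr(AQ^z)\big)\le O\big(\|A\|_F/\sqrt n\big),
\end{equation}
where $\sd(F)=(\E|F-\E F|^2)^{1/2}$. No independence is needed for this; see \cite{LC18,Cho22} for that framework.

Talagrand's theorem \cite{Tal95} leads to a weaker hypothesis, in which only the \emph{convex} Lipschitz functions are required to concentrate. It is enough for convex spectral statistics \cite{GZ00} and for traces of noncommutative polynomials \cite{MS12}. Louart \cite{Lou22} treated the resolvent of a convexly concentrated matrix with independent columns. By summing a power series he obtained concentration in nuclear norm, that is, at the scale
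\begin{equation}\label{eq:nuc}
\sd\big(\tr(AQ^z)\big)\le O(\|A\|).
\end{equation}
For $A=I_p$ and $p\asymp n$ the two scales agree. For a single entry of $Q^z$ they differ by a factor $\sqrt n$, and \eqref{eq:nuc} gives no information.

The series argument is driven by convex concentration alone. If the independence of the columns is also used, through the Hanson--Wright inequality of \cite{Ada15}, one recovers \eqref{eq:frob}. This follows from \cite[Theorem 1.6]{Lou21}, and anisotropic local laws are now available for independent columns with a common covariance \cite{FMPW26,MM26}. These works, like the block model of \cite{BVZ21}, allow dependence inside a column but not between columns.

We ask how much independence is needed to improve \eqref{eq:nuc} to \eqref{eq:frob}. Fix $\gamma\ge1$ and $\sigma>0$. For integers $1\le b\le n$, let $\mathcal X(n,b)$ be the class of real random matrices $X=(x_1,\dots,x_n)\in\M_{p,n}$ such that
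\begin{itemize}
\item $p\le\gamma n$;
\item the columns can be partitioned into independent blocks of at most $b$ columns;
\item $\|\E x_i\|\le\sigma$ for all $i$;
\item for every convex $f:\M_{p,n}\to\R$ that is $1$-Lipschitz for the Frobenius norm,\footnote{In \cite{Lou22} the inequality is required for quasi-convex $f$. The two requirements agree up to an absolute factor on $\sigma$, as one sees by considering the distance to a sublevel set.}
\begin{equation}\label{eq:cc}
\forall t>0:\qquad \PP\big(|f(X)-\E f(X)|\ge t\big)\le2e^{-(t/\sigma)^2}.
\end{equation}
\end{itemize}
For $b=1$ these are the assumptions of \cite[Section 4]{Lou22}. For $b=n$ there is no independence at all.

\begin{theorem}[Fluctuations of the resolvent with independent blocks]\label{the:main}
Let $z\in\CC\setminus\R_+$. There exist $C,c>0$, depending only on $z,\gamma,\sigma$, such that the following holds for all integers $n\ge3$ and $1\le b,r\le n$.
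\begin{enumerate}
\item[(i)] Set $\theta=\min(1,C(b/n)^{1/4})$ and $\tau=(r/n)^{(1-\theta)/2}$. For every $X\in\mathcal X(n,b)$ and every deterministic $A$ with $\|A\|\le1$ and $\|A\|_F^2\le r$,
\[
\forall t>0:\qquad\PP\big(|\tr(A(Q^z-\E Q^z))|\ge t\big)\le Ce^{-c(t/\tau)^2}+Ce^{-c\max(b,\,n/\log^4n)},
\]
and $\sd(\tr(AQ^z))\le C\tau$.
\item[(ii)] There exist a centered $X\in\mathcal X(n,b)$ and a deterministic orthogonal projector $\Pi$ of rank at most $r$ such that
\[
\sd\big(\tr(\Pi Q^z)\big)\ge c\,\sqrt{\frac rn}\,\Big(\frac nr\Big)^{c(b/n)^{1/4}}.
\]
\end{enumerate}
\end{theorem}

The values $\theta=0$ and $\theta=1$ correspond to \eqref{eq:frob} and \eqref{eq:nuc}. Taking $r=1$ locates the threshold.

\begin{corollary}\label{cor:threshold}
Fix $z\in\CC\setminus\R_+$ and a sequence $1\le b_n\le n$. Let $D_n$ be the supremum of $\sd(\tr(AQ^z))$ over $X\in\mathcal X(n,b_n)$ and $\|A\|_F\le1$. Then
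\[
D_n=O(n^{-1/2})\iff b_n=O\Big(\frac n{\log^4n}\Big),
\qquad\qquad
D_n=n^{-1/2+o(1)}\iff b_n=o(n).
\]
\end{corollary}

Thus $\log^4n$ independent blocks of equal size give the same rate as $n$ independent columns, and no smaller order does. With any fixed number of blocks, a diagonal entry of the resolvent can exceed the Gaussian rate by a power of $n$. This happens even for $z<0$, the case of ridge regression. The constants $c$ and $C$ in the two exponents are not shown to coincide, and we do not treat real $z$ lying between two bulks. We center at $\E Q^z$, since the usual deterministic equivalent presupposes independent columns.

The exponent $1/4$ comes from two square roots. A block enters the resolvent through centered quadratic expressions of norm $\sqrt{b/n}$. Their combinations are convex when the coefficients are nonnegative, so we take as coefficients squares of affine functions of a parameter $\zeta$. The resulting observable is convex for real $\zeta$ and analytic for $|\zeta|\lesssim(n/b)^{1/4}$, and the resolvent sits at $\zeta=i$. The two-constants theorem then gives (i); see \cite{GH18} for such power laws in analytic continuation.

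For (ii), each block tosses a coin to choose between two laws. Each law dominates the other in the convex order up to a bounded displacement, so convex functions can hardly detect the coins, whereas the resolvent does. Comparison of laws in this sense is the weak transport cost of \cite{GRST17}. We obtain it from a quantitative form of Ameur's theorem on Hilbert couples \cite{Ame03}.

\textbf{Section 1} collects the notation and the tools. \textbf{Section 2} proves the upper bound. \textbf{Section 3} builds the example and proves its convex concentration, and \textbf{Section 4} bounds from below the fluctuations of its resolvent. The result on Hilbert couples is proved in the appendix.

\section{Definitions and first tools}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\preceq$ for the order on Hermitian matrices. The point $z\in\CC\setminus\R_+$ is fixed. The letters $C,c$ denote positive constants that depend only on $z,\gamma,\sigma$ and may change from line to line. In particular $\|(zI-S)^{-1}\|\le C$ for every $S\succeq0$.

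\begin{definition}
For a random vector $Y$ of a Euclidean space, we write $Y\propto_c\mathcal E_2(s)$ if \eqref{eq:cc} holds for $Y$ with $s$ in place of $\sigma$. Given a Borel set $\Omega$, we denote by $\E_\Omega$ and $\|\cdot\|_{q,\Omega}$ the expectation and the $L^q$ norm conditionally on $\{Y\in\Omega\}$.
\end{definition}

We freely use the equivalence, up to absolute constants, of the tail, moment and Laplace transform descriptions of a centered subgaussian variable. The first lemma combines convex extension, as in \cite[Lemma 5]{MS12}, with the addition of a squared norm, as in \cite[Appendix B]{Lou22}. The set $\Omega$ need not be convex.

\begin{lemma}\label{lem:tangent}
Let $Y\propto_c\mathcal E_2(s)$, and let $\Omega\subset\{\|y\|\le\varrho\}$ satisfy $\PP(Y\in\Omega)\ge1/2$. Let $F:\Omega\to\R$. Suppose that for each $y\in\Omega$ there is a vector $v(y)$ of norm at most $\lambda$ such that
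\[
\forall y'\in\Omega:\qquad F(y')\ge F(y)+\langle v(y),y'-y\rangle-\Lambda\|y'-y\|^2,
\]
where $\Lambda\ge0$. Then $\|F(Y)-\E_\Omega F(Y)\|_{q,\Omega}\le C\sqrt q\,s\,(\lambda+\Lambda\varrho)$ for all $q\ge2$.
\end{lemma}

\begin{proof}
On $\Omega$, the function $F+\Lambda\|\cdot\|^2$ coincides with
\[
y'\longmapsto\sup_{y\in\Omega}\big\{F(y)+\Lambda\|y\|^2+\langle v(y)+2\Lambda y,y'-y\rangle\big\},
\]
which is convex and $(\lambda+2\Lambda\varrho)$-Lipschitz on the whole space. Likewise $\Lambda\|\cdot\|^2$ has a convex $2\Lambda\varrho$-Lipschitz extension. Each of the two extensions $f$ satisfies $\|f-\E_\Omega f\|_{q,\Omega}\le4\|f-\E f\|_q$, and convex concentration bounds the right-hand side.
\end{proof}

\begin{lemma}\label{lem:sector}
Let $N$ be a complex square matrix. Suppose that every $v^*Nv$ belongs to the closed convex cone generated by $\{(z-\lambda)^{-1}:\lambda\ge0\}$. Then $\|(I-N)^{-1}\|\le C$.
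\end{lemma}

\begin{proof}
Write $-z=x^2$ with $\Re x>0$. For $\lambda\ge0$, the number $-x/(z-\lambda)=(x+\lambda/x)^{-1}$ has positive real part. Hence $\Re\big(x\,v^*(I-N)v\big)\ge\Re x$ for all unit vectors $v$.
\end{proof}

Besides Gaussian concentration and the Gaussian Poincar\'e inequality, we use three classical results.
\begin{enumerate}
\item[(T1)] \emph{Two-constants theorem} \cite[Section 4.3]{Ran95}. Let $\rho>1$ and let $g$ be holomorphic near the half-disc $\{|\zeta|\le\rho,\ \Im\zeta\ge0\}$. If $|g|\le m_0$ on the diameter and $|g|\le m_1$ on the arc, then $|g(i)|\le m_0^{1-\omega}m_1^\omega$. Here $\omega=\frac4\pi\arctan\frac1\rho$ is the harmonic measure of the arc seen from $i$.
\item[(T2)] \emph{Convex distance inequality} \cite[Theorem 4.1.1]{Tal95}, in its usual functional form. Let $g:\{\pm1\}^K\to\R$. Suppose that for each $\xi$ there is $\alpha(\xi)\in\R_+^K$ with $\|\alpha(\xi)\|\le L$ and $g(\xi)\le g(\xi')+\sum_{k:\xi_k\ne\xi'_k}\alpha_k(\xi)$ for all $\xi'$. Then, for uniform $\xi$ and a median $m_g$, we have $\PP(|g(\xi)-m_g|\ge t)\le4e^{-t^2/(4L^2)}$.
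\item[(T3)] \emph{Concentration on products of rotation groups} \cite[Theorem 5.17]{Mec19}. If $g$ is $L$-Lipschitz on $SO(b)^K$ for the $\ell^2$ sum of the Frobenius distances, then under the Haar measure $\PP(|g-\E g|\ge t)\le2e^{-(b-2)t^2/(24L^2)}$.
\end{enumerate}

\section{Linear concentration through analytic continuation}

\subsection{The contribution of one block}

\begin{assumption}[One block]\label{ass:block}
The random matrix $Y\in\M_{p,b}$ satisfies $p\le\gamma n$, $b\le n$ and $Y\propto_c\mathcal E_2(\sigma/\sqrt n)$. The columns of $\E Y$ have norm at most $\sigma/\sqrt n$.
\end{assumption}

We call \emph{positive quadratic map} a map $\Phi(Y)=R^*Y^TMYR$, where $R$ and $M$ are complex square matrices and $M\succeq0$. For every $v\in\CC^b$, the function $v^*\Phi(Y)v=\|M^{1/2}YRv\|^2$ is convex in $Y$.

\begin{lemma}\label{lem:quad}
Under Assumption~\ref{ass:block}, let $\Phi$ be a positive quadratic map with $\|R\|,\|M\|\le1$. Then $\|\E\Phi(Y)\|\le C$, and with probability at least $1-e^{-b}/50$,
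\[
\|\Phi(Y)-\E\Phi(Y)\|\le C\sqrt{b/n},\qquad\qquad\|MY\|_F\le C\|M\|_F\sqrt{b/n}.
\]
\end{lemma}

\begin{proof}
Every unit linear form of $Y$ has variance at most $C/n$. With the bound on the means, this gives $\E\|Yv\|^2\le C$ for unit $v\in\CC^b$, and $\E\|MY\|_F^2\le C\|M\|_F^2b/n$. The first inequality bounds $\E\Phi(Y)$. The second bounds $\|MY\|_F$ with the required probability, since this function is convex and $\|M\|_F$-Lipschitz.

For a unit vector $v$, the variable $\chi=\|M^{1/2}YRv\|$ is convex and $1$-Lipschitz in $Y$, and $\E\chi\le C$. Its variance is at most $C/n$, and $|\chi-\E\chi|\le C\sqrt{b/n}$ outside an event of probability $e^{-6b}/100$. Outside this event, $|\chi^2-\E\chi^2|\le C\sqrt{b/n}$. We conclude with a union bound over a $\frac14$-net of the unit sphere of $\CC^b$ with at most $9^{2b}\le e^{5b}$ points.
\end{proof}

\begin{lemma}\label{lem:polar}
For complex square matrices $J$ and $B$, one can write
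\[
JY^TBY=\sum_{k,l=0}^3i^{k+l}R_k^*Y^TM_lYR_k,
\]
with $M_l\succeq0$, $\|M_l\|\le\|B\|$, $\|M_l\|_F\le\|B\|_F$ and $\|R_k\|\le(1+\|J\|)/2$.
\end{lemma}

\begin{proof}
Split the Hermitian real and imaginary parts of $B$ into positive and negative parts to get $B=\sum_li^lM_l$. With $R_k^*=(J+i^kI)/2$, we have $\sum_ki^kR_k^*NR_k=JN$ for every $N$.
\end{proof}

\begin{proposition}\label{pro:block}
Under Assumption~\ref{ass:block}, let $S\succeq0$ and $A$ be deterministic, with $\|A\|\le1$ and $\|A\|_F^2\le r\le n$. Set $F(Y)=\tr(A(zI-S-YY^T)^{-1})$ and $\theta=\min(1,C(b/n)^{1/4})$. There is a set $\Omega$ with $\PP(Y\notin\Omega)\le e^{-b}$ such that
\[
\forall q\ge2:\qquad\|F(Y)-\E_\Omega F(Y)\|_{q,\Omega}\le C\sqrt{\frac{qb}n}\,\Big(\frac rn\Big)^{(1-\theta)/2}.
\]
\end{proposition}

\begin{proof}
Let $c_0>0$ be a small constant, fixed in Step 1.

\emph{Step 0: large blocks.} If $b>c_0n$, we may take $\theta=1$ and $\Omega=\{\|Y\|\le C\}$, by Lemma~\ref{lem:quad} applied to $Y^TY$. Let $Y$ and $Y'=Y+\Delta$ belong to $\Omega$, with resolvents $Q$ and $Q'$. Then
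\[
Q'-Q=QNQ+QNQNQ',\qquad N=Y'Y'^T-YY^T=\Delta Y^T+Y\Delta^T+\Delta\Delta^T,
\]
and $\|N\|_F\le C\|\Delta\|_F$. So the gradient of $F$ has norm at most $C\sqrt n$, and the remainder of its first order expansion is at most $C\|\Delta\|_F^2$. Apply Lemma~\ref{lem:tangent} to $\Re F$ and $\Im F$ with $\varrho=C\sqrt n$. This gives the bound $C\sqrt q$, as required. From now on $b\le c_0n$.

\emph{Step 1: an analytic family.} Let $Q_0=(zI-S)^{-1}$ and $J=(I-\E[Y^TQ_0Y])^{-1}$. Lemma~\ref{lem:sector} gives $\|J\|\le C$. By the Woodbury identity,
\begin{equation}\label{eq:woodbury}
F(Y)=\tr(AQ_0)+\tr\big((I-V)^{-1}JY^TQ_0AQ_0Y\big),\qquad V\equiv JY^TQ_0Y-\E[JY^TQ_0Y].
\end{equation}
By Lemma~\ref{lem:polar}, $V=V_0+iV_1-V_2-iV_3$, where each $V_j$ is a sum of four centered positive quadratic maps whose matrices have norm at most $C$. The same lemma writes $JY^TQ_0AQ_0Y$ as a combination, with coefficients of modulus one, of sixteen positive quadratic maps
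\[
P(Y)=R^*Y^TMYR,\qquad\|R\|,\|M\|\le C,\quad\|M\|_F\le C\sqrt r.
\]
Let $\Omega$ be the set on which
\begin{equation}\label{eq:Omega}
\|Y\|\le C,\qquad\max_j\|V_j\|\le C\sqrt{b/n},\qquad\|MY\|_F\le C\sqrt{rb/n}\quad\text{for each of these }P.
\end{equation}
Applying Lemma~\ref{lem:quad} to $33$ maps gives $\PP(Y\notin\Omega)\le e^{-b}$. For $\zeta\in\CC$, set
\[
V^\zeta=V_0+\frac{(1+\zeta)^2}2V_1+\zeta^2V_2+\frac{(1-\zeta)^2}2V_3.
\]
The four coefficients are nonnegative for real $\zeta$, and $V^\zeta=V$ at $\zeta=i$. Choose $\rho=c(n/b)^{1/4}$ with $c$ small, and then $c_0$ so small that $\rho\ge2$. Then $\|V^\zeta\|\le1/2$ on $\Omega$ for $|\zeta|\le\rho$. Fix one of the maps $P$ and define
\[
F_\zeta(Y)=\tr\big(P(Y)H(Y)\big),\qquad H(Y)=(I-V^\zeta(Y))^{-1}.
\]
By \eqref{eq:woodbury}, it suffices to prove the stated bound for $F_\zeta$ at $\zeta=i$.

For $Y\in\Omega$ and $|\zeta|\le\rho$, the differential is
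\[
dF_\zeta[\Delta]=\tr(dP[\Delta]H)+\tr(PH\,dV^\zeta[\Delta]H).
\]
We have $\|dP[\Delta]\|_*\le C\|MY\|_F\|\Delta\|_F$, $\|P\|_F\le C\|MY\|_F$ and $\|dV^\zeta[\Delta]\|_F\le C(1+|\zeta|^2)\|\Delta\|_F$. Therefore
\begin{equation}\label{eq:grad}
|dF_\zeta[\Delta]|\le C(1+|\zeta|^2)\sqrt{rb/n}\,\|\Delta\|_F.
\end{equation}

\emph{Step 2: real $\zeta$.} Let $\zeta\in[-\rho,\rho]$. On the open set $\{Y':V^\zeta(Y')\prec I\}$, which contains $\Omega$, completing the square gives
\[
F_\zeta(Y')\ge2\Re\tr(M^{1/2}Y'R\,\Xi^*)-\tr\big(\Xi(I-V^\zeta(Y'))\Xi^*\big)
\]
for every complex $p\times b$ matrix $\Xi$. The right-hand side is convex in $Y'$ on all of $\M_{p,b}$. For $Y\in\Omega$ and $\Xi=M^{1/2}YRH(Y)$, the two sides agree at $Y$, and so do their gradients. Hence $F_\zeta(Y')\ge F_\zeta(Y)+dF_\zeta[Y'-Y]$ for all $Y'\in\Omega$. Lemma~\ref{lem:tangent} with $\Lambda=0$, together with \eqref{eq:grad}, yields
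\begin{equation}\label{eq:diameter}
\|F_\zeta-\E_\Omega F_\zeta\|_{q,\Omega}\le C(1+\zeta^2)\sqrt{qb/n}\,\sqrt{r/n}.
\end{equation}

\emph{Step 3: complex $\zeta$.} Let $|\zeta|\le\rho$, and let $Y$ and $Y'=Y+\Delta$ belong to $\Omega$. Primes denote values at $Y'$, and $N=V^\zeta(Y')-V^\zeta(Y)$. From $H'-H=HNH'=HNH+HNHNH'$ we get
\begin{align*}
F_\zeta(Y')-F_\zeta(Y)-dF_\zeta[\Delta]
&=\tr(P(\Delta)H)+\tr\big((P'-P)HNH'\big)\\
&\quad+\tr\big(PH(N-dV^\zeta[\Delta])H\big)+\tr(PHNHNH').
\end{align*}
Here $\|P\|,\|H\|,\|H'\|\le C$, and
\[
\|P'-P\|_F,\ \|N\|_F\le C\rho^2\|\Delta\|_F,\qquad\quad
\|P(\Delta)\|_*,\ \|N-dV^\zeta[\Delta]\|_*\le C\rho^2\|\Delta\|_F^2.
\]
The remainder is thus at most $C\rho^4\|\Delta\|_F^2$ in modulus. Apply Lemma~\ref{lem:tangent} to $\Re F_\zeta$ and $\Im F_\zeta$, with $\lambda=C\rho^2\sqrt b$, $\Lambda=C\rho^4$ and $\varrho=C\sqrt b$. This gives
\begin{equation}\label{eq:arc}
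\|F_\zeta-\E_\Omega F_\zeta\|_{q,\Omega}\le C\rho^4\sqrt{qb/n}.
\end{equation}

\emph{Step 4: interpolation.} Let $\chi$ be a random variable of norm one in the dual of $L^q(\PP(\cdot\mid Y\in\Omega))$. Apply (T1) to
\[
g(\zeta)=(\zeta+i)^{-2}\,\E_\Omega\big[\chi\,(F_\zeta-\E_\Omega F_\zeta)\big],
\]
using \eqref{eq:diameter} on the diameter and \eqref{eq:arc} on the arc. Taking the supremum over $\chi$, we obtain at $\zeta=i$
\[
\|F_\zeta-\E_\Omega F_\zeta\|_{q,\Omega}\le C\sqrt{qb/n}\,(r/n)^{(1-\omega)/2}\rho^{4\omega}.
\]
Since $\omega\le4/(\pi\rho)$, we have $\rho^{4\omega}\le C$ and $\omega\le\theta$.
\end{proof}

\subsection{Summation over the blocks}

\begin{proof}[Proof of Theorem~\ref{the:main} (i)]
Replacing $b$ by $\max(b,\lceil n/\log^4n\rceil)$ enlarges the class $\mathcal X(n,b)$ and multiplies $\tau$ by at most a constant. We may therefore assume $b\ge n/\log^4n$. As long as two blocks have at most $b/2$ columns each, merge them. This leaves independent blocks $X_1,\dots,X_K$ of at most $b$ columns, with $K\le3n/b$.

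Let $F=\tr(AQ^z)$, so that $|F|\le Cn$, and let $\E_k$ be the expectation over $X_k$ alone. Completed with zero columns, $Y=X_k/\sqrt n$ satisfies Assumption~\ref{ass:block}. Apply Proposition~\ref{pro:block} conditionally on the other blocks, with $S=\frac1n\sum_{l\ne k}X_lX_l^T$, and call $\Omega_k$ the resulting event. It is measurable, because the quantities in \eqref{eq:Omega} are continuous in $(S,Y)$. The variable
\[
F_k=\big(F-\E_k[F\mid\Omega_k]\big)\mathbf 1_{\Omega_k}
\]
satisfies $\E_kF_k=0$ and $(\E_k|F_k|^q)^{1/q}\le C\tau\sqrt{qb/n}$. Hence, for all $u\in\R$,
\begin{equation}\label{eq:laplace}
\E_ke^{u\Re F_k}\le e^{Cu^2\tau^2b/n},
\end{equation}
and likewise for $\Im F_k$. Moreover $\E_k|F-\E_kF-F_k|\le Cne^{-b}$.

By independence, $F-\E F=\sum_k\E[F-\E_kF\mid X_1,\dots,X_k]$. We split this sum as $S_1+S_2$, where
\[
S_1=\sum_k\E[F_k\mid X_1,\dots,X_k],\qquad\quad\E|S_2|\le Cn^2e^{-b}.
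\]
Jensen's inequality, \eqref{eq:laplace} and successive conditioning give $\E e^{u\Re S_1}\le e^{Cu^2\tau^2}$, and the same for $\Im S_1$. Thus $\PP(|S_1|\ge t/2)\le Ce^{-c(t/\tau)^2}$. For $t\ge\tau$ we have $t\ge n^{-1/2}$, so
\[
\PP(|S_2|\ge t/2)\le Cn^{5/2}e^{-b}\le Ce^{-b/2}.
\]
For $t<\tau$ the claimed inequality is trivial. Integrating it over $0<t\le Cn$ gives $\sd(F)^2\le C\tau^2+Cn^2e^{-cb}\le C\tau^2$.
\end{proof}

\section{Convex concentration through mixtures}

\subsection{Laws that convex functions can hardly distinguish}

We write $Z\le_{\rm cx}Z'$ if $\E f(Z)\le\E f(Z')$ for all convex Lipschitz functions $f$.

\begin{proposition}\label{pro:mixture}
Let $(Z^+,D^+)$ and $(Z^-,D^-)$ be pairs of square integrable random vectors of a Euclidean space, such that
\[
Z^\pm+D^\pm\le_{\rm cx}Z^\mp,\qquad\quad\E\|D^\pm\|^2\le L^2.
\]
Let $f$ be convex and $1$-Lipschitz on the $K$-th power of this space. For $\xi\in\{\pm1\}^K$, set $g(\xi)=\E f(Z_1^{\xi_1},\dots,Z_K^{\xi_K})$, where the copies with different indices are independent. Then for uniform $\xi$,
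\[
\PP(|g(\xi)-m_g|\ge t)\le4e^{-t^2/(4L^2)}.
\]
\end{proposition}

\begin{proof}
Fix $\xi$ and $\xi'$. Let $(v_1,\dots,v_K)$ be a measurable choice of subgradient of $f$ at $(Z_k^{\xi_k})_k$, so that $\sum_k\|v_k\|^2\le1$. Applying the convex order in one coordinate at a time, and then the subgradient inequality, we get
\[
g(\xi')\ge\E f\big((Z_k^{\xi_k}+\mathbf 1_{\xi_k\ne\xi'_k}D_k^{\xi_k})_k\big)\ge g(\xi)-\sum_{k:\xi_k\ne\xi_k'}L\,(\E\|v_k\|^2)^{1/2}.
\]
The weights depend only on $\xi$, so (T2) applies.
\end{proof}

\subsection{Construction of the example}

Until the end of Proposition~\ref{pro:lower}, and in the proof of Proposition~\ref{pro:contraction}, we work in the following range. The numerical constants are not optimized.

\begin{assumption}[Range of the parameters]\label{ass:range}
$n=Kb$ for an integer $K$, and $b\ge e^{40}r$.
\end{assumption}

Set
\begin{equation}\label{eq:param}
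d=\Big\lfloor\frac1{40}\log\frac br\Big\rfloor\ge1,\qquad\ell=(d+1)r,\qquad\delta=\frac12\sqrt{\frac bn},\qquad\eps=\frac1{\sqrt{br}}.
\end{equation}
Then $\eps\le r\eps=\sqrt{r/b}\le e^{-20d}$ and $\ell<b/4$. For $0\le j\le d$, define
\[
t_j=\frac{j^2}{d^2},\qquad\kappa_j=(-1)^{d-j}\binom dj\binom{d+j}j,\qquad w_0=\frac12,\quad w_j=\frac1{2d}\ \ (j\ge1),
\]
and let $T=\diag(t_0,\dots,t_d)$. Note that $\sum_j|\kappa_j|\le8^d$. The $\kappa_j$ come from a rational function of Chebyshev--Markov type, which is bounded on $\R_+$ and large away from it.

\begin{lemma}\label{lem:blaschke}
Let $\mathcal B(x)=\prod_{j=1}^d\frac{x+j/d}{x-j/d}$. With $s=-x^2$,
\[
\varphi(s)\equiv\sum_{j=0}^d\frac{\kappa_j}{s+t_j}=\frac{\mathcal B(x)+\mathcal B(x)^{-1}}{2s}.
\]
In particular $|\varphi(s)|\le1/s$ for $s>0$.
\end{lemma}

\begin{proof}
Computing residues gives $\mathcal B(x)/x=\sum_j\kappa_j/(x-j/d)$. Since $\mathcal B(-x)=\mathcal B(x)^{-1}$, we also have $\mathcal B(x)^{-1}/x=\sum_j\kappa_j/(x+j/d)$. Add the two identities. When $s>0$, $x$ is purely imaginary and $|\mathcal B(x)|=1$.
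\end{proof}

For $|h|\le\eps$, let $a(h)\in\R^{d+1}$ have entries
\[
a_j(h)=\sqrt{w_j+h\kappa_j}.
\]
Since $\eps8^d\le1/(4d)$, we have
\begin{equation}\label{eq:a}
\tfrac12w_j\le a_j(h)^2\le\tfrac32w_j,\qquad\quad\|a(h)-a(h')\|\le\sqrt d\,8^d\,|h-h'|.
\end{equation}
By Lemma~\ref{lem:blaschke}, the quantity $a(h)^T(sI+T)^{-1}a(h)$ hardly depends on $h$ when $s>0$. The next proposition, proved in the appendix, turns this into a geometric statement.

\begin{proposition}\label{pro:contraction}
For each choice of sign there is $U\in\M_{d+1}$ such that
\[
\|U\|\le1,\qquad U^Ta(\mp\eps)=(1-2\eps)\,a(\pm\eps),\qquad U^TTU\preceq T,\qquad\tr(T-U^TTU)\le\frac1r.
\]
\end{proposition}

Let $G\in\M_{n-r,b}$ have independent standard Gaussian entries, and let $O$ be an independent Haar matrix of $SO(b)$. For $u\in\M_{b,r}$ and $\Gamma\in\M_b$, set
\[
Z(u,\Gamma)=\begin{pmatrix}\sqrt b\,u^T\\G\,\Gamma\end{pmatrix}O\ \in\M_{n,b}.
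\]
The two laws of a block are those of $Z^\pm=Z(u_\pm,M)$, where
\[
u_\pm=\begin{pmatrix}a(\pm\eps)\otimes I_r\\0\end{pmatrix},\qquad M=M_0\oplus I_{b-\ell},\qquad M_0=(I-\delta T)^{1/2}\otimes I_r.
\]
With independent uniform signs $\xi_1,\dots,\xi_K$ and independent copies of $(G,O)$, our example is
\begin{equation}\label{eq:example}
X=\big(Z_1^{\xi_1},\dots,Z_K^{\xi_K}\big)\in\M_{n,n}.
\end{equation}
It is centered, and its $K$ blocks are independent and identically distributed.

\subsection{Convex concentration of the example}

The next lemma shows that each law can be averaged into a small perturbation of the other. The last $b-\ell$ coordinates absorb the cost of this operation.

\begin{lemma}\label{lem:order}
There exist $D^\pm$ with $Z^\pm+D^\pm\le_{\rm cx}Z^\mp$ and $\E\|D^\pm\|_F^2\le7$.
\end{lemma}

\begin{proof}
Fix a convex Lipschitz function $f$, and let $\Psi(u,\Gamma)=\E f(Z(u,\Gamma))$. We use three properties.
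\begin{enumerate}
\item[(a)] $\Psi$ is convex, because $Z$ is linear in $(u,\Gamma)$.
\item[(b)] $\Psi(W^Tu,W^T\Gamma W)=\Psi(u,\Gamma)$ for $W\in SO(b)$, by the invariance of the laws of $G$ and $O$.
\item[(c)] $\Psi(u,\Gamma')\le\Psi(u,\Gamma)$ if $\Gamma'^T\Gamma'\preceq\Gamma^T\Gamma$. Indeed, $G\Gamma$ then has the law of $G\Gamma'$ plus an independent centered Gaussian matrix.
\end{enumerate}
Take $U$ from Proposition~\ref{pro:contraction}. Since $U\otimes I_r$ is a contraction and $b>2\ell$, it is the upper left $\ell\times\ell$ block of some $W\in SO(b)$. The first $\ell$ rows of $W^Tu_\mp$ are those of $(1-2\eps)u_\pm$. Write a block Cholesky factorization
\[
W^TM^2W=\Gamma^T\Gamma,\qquad\Gamma=\begin{pmatrix}\Gamma_1&*\\0&\Gamma_2\end{pmatrix},
\]
with $\Gamma_1\in\M_\ell$ and $\Gamma_2\in\M_{b-\ell}$ symmetric positive definite. Then
\[
\Gamma_1^2=M_0^2+\delta\,(T-U^TTU)\otimes I_r\succeq M_0^2.
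\]
By (b) and (c), $\Psi(u_\mp,M)=\Psi(W^Tu_\mp,\Gamma)$. Now average the pair $(W^Tu_\mp,\Gamma)$ under the action (b) of the subgroup $I_\ell\oplus SO(b-\ell)$. By (a),
\begin{equation}\label{eq:pinch}
\Psi(u_\mp,M)\ge\Psi\big((1-2\eps)u_\pm,\ \Gamma_1\oplus\mu I_{b-\ell}\big),\qquad\mu=\frac{\tr\Gamma_2}{b-\ell}.
\end{equation}

We bound $\mu$ from below. Since $M_0^2\succeq I/2$ and $\log\det$ is concave,
\[
\log\det\Gamma_1^2-\log\det M_0^2\le2\delta r\tr(T-U^TTU)\le2\delta.
\]
As $\det\Gamma_1\det\Gamma_2=\det M_0$, it follows that $\det\Gamma_2\ge e^{-\delta}$. The arithmetic-geometric mean inequality gives $\mu\ge e^{-\delta/(b-\ell)}\ge1-2\delta/b$. By \eqref{eq:pinch} and (c),
\[
Z\Big((1-2\eps)u_\pm,\ M_0\oplus\big(1-\tfrac{2\delta}b\big)I_{b-\ell}\Big)\le_{\rm cx}Z^\mp.
\]
Let $D^\pm$ be the left-hand side minus $Z^\pm$, both built with the same $(G,O)$. By \eqref{eq:param} and \eqref{eq:a},
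\[
\E\|D^\pm\|_F^2\le4\eps^2br\,\|a(\pm\eps)\|^2+nb\,\frac{4\delta^2}{b^2}\le6+1.\qedhere
\]
\end{proof}

\begin{proposition}\label{pro:cc}
The matrix \eqref{eq:example} satisfies $X\propto_c\mathcal E_2(\sigma_0)$ for an absolute constant $\sigma_0$.
\end{proposition}

\begin{proof}
Replace $G_k$ by $G_kO_k^T$, which does not change the law of $X$. The $k$-th block then has upper part $\sqrt b\,u_{\xi_k}^TO_k$ and lower part $G_kO_k^TMO_k$. Given a convex $1$-Lipschitz $f$, write $f=f(X)$, $\mathbf O=(O_1,\dots,O_K)$ and
\[
f-\E f=\big(f-\E[f\mid\mathbf O,\xi]\big)+\big(\E[f\mid\mathbf O,\xi]-\E[f\mid\xi]\big)+\big(\E[f\mid\xi]-\E f\big).
\]
It suffices to show that each term is subgaussian with an absolute constant. For the first, use Gaussian concentration and $\|M\|\le1$. For the third, use Proposition~\ref{pro:mixture} and Lemma~\ref{lem:order}.

For the second, $\|I-M\|\le\delta$ gives $\|O^TMO-O'^TMO'\|_F\le2\delta\|O-O'\|_F$. When $\mathbf O$ is replaced by $\mathbf O'$, the squared Frobenius displacement of $X$, averaged over the Gaussian matrices, is therefore at most
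\[
\Big(\frac32b+4n\delta^2\Big)\sum_k\|O_k-O_k'\|_F^2=\frac52\,b\sum_k\|O_k-O'_k\|_F^2.
\]
So $\E[f\mid\mathbf O,\xi]$ is $\sqrt{5b/2}$-Lipschitz in $\mathbf O$, and (T3) applies.
\end{proof}

\section{Lower bound on the fluctuations of the resolvent}

\subsection{The resolvent of the example}

\begin{proposition}\label{pro:lower}
Under Assumption~\ref{ass:range}, let $X$ be given by \eqref{eq:example}, and let $\Pi$ be the projector on the first $r$ coordinates. Then
\[
\sd\big(\tr(\Pi Q^z)\big)\ge\sqrt{\frac rn}\,\Big(c\,\Big(\frac br\Big)^{c(b/n)^{1/4}}-C\Big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to one parameter.} Let $h=\frac\eps K\sum_k\xi_k$. It has variance $\eps^2/K=1/(nr)$. We condition on $\xi$. The matrix $XX^T$ does not depend on the $O_k$, so we may replace them by the identity.

Index the first $\ell$ columns of each block by the pairs $(j,l)$, with $0\le j\le d$ and $1\le l\le r$. For a fixed pair, consider the $K$ corresponding columns. Their lower parts are independent centered Gaussian vectors with the same covariance. Their upper parts vanish outside the $l$-th row, where they form the vector $(\sqrt b\,a_j(\eps\xi_k))_k$, of norm $\sqrt n\,a_j(h)$. An orthogonal transformation of these $K$ columns moves this vector to the first block. It changes neither $XX^T$ nor the law of the lower parts. We may therefore replace $X/\sqrt n$ by
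\[
\begin{pmatrix}y(h)^T&0\\H_0&H_1\end{pmatrix},\qquad y(h)=a(h)\otimes I_r,\qquad H_0=\frac1{\sqrt n}G_0M_0.
\]
Here $G_0\in\M_{n-r,\ell}$ is standard Gaussian. The matrix $H_1$ is independent of $G_0$ and has independent centered Gaussian entries of variance at most $1/n$. The law of $(H_0,H_1)$ does not depend on $\xi$.

Let $Q_1=(zI-H_1H_1^T)^{-1}$. By the Schur complement and Woodbury identities, the upper left $r\times r$ block of the resolvent is
\[
\mathcal Q(h)=\big(zI_r-y(h)^T\mathcal R\,y(h)\big)^{-1},\qquad\mathcal R=(I_\ell-H_0^TQ_1H_0)^{-1}.
\]
In particular $\|\mathcal Q(h)\|\le C$, and $\E[\tr(\Pi Q^z)\mid\xi]=\psi(h)$, where $\psi(h)$ is the expectation of $\tr\mathcal Q(h)$ over $(H_0,H_1)$.

\emph{Step 2: a deterministic equivalent for $\mathcal R$.} Set
\[
m=\frac1n\E\tr Q_1,\qquad\bar{\mathcal R}=(I_\ell-mM_0^2)^{-1},\qquad\eta=\|\mathcal R-\bar{\mathcal R}\|_F.
\]
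By Lemma~\ref{lem:sector}, $\|\mathcal R\|,\|\bar{\mathcal R}\|\le C$. Given $H_1$, the matrix $\frac1nG_0^TQ_1G_0$ has mean $(\frac1n\tr Q_1)I_\ell$ and entries of variance at most $C/n$. The Gaussian Poincar\'e inequality gives $\sd(\frac1n\tr Q_1)\le C/n$. By the resolvent identity,
\begin{equation}\label{eq:eta}
\E\eta\le C\,\E\big\|\tfrac1nG_0^TQ_1G_0-mI_\ell\big\|_F\le C\ell/\sqrt n.
\end{equation}
Moreover $y(h)^T\bar{\mathcal R}\,y(h)=(\nu_0+h\nu)I_r$, where $\nu_0$ does not depend on $h$ and
\[
\nu=\sum_{j=0}^d\frac{\kappa_j}{1-m+m\delta t_j},\qquad\quad|\nu|\le C8^d.
\]

\emph{Step 3: the slope $\nu$ is large.} The number $m$ belongs to the set of all $\alpha\int(z-\lambda)^{-1}d\pi(\lambda)$, where $\alpha\in[\frac12,1]$ and $\pi$ is a probability measure on $\R_+$ with mean at most $1$. This set is compact and depends only on $z$. It is disjoint from $\R_+$, since its elements are negative if $z<0$ and non-real otherwise. Hence $1-1/m$ stays in a fixed compact subset of $\CC\setminus(-\infty,1]$. Its principal square root $x$ satisfies $\Re x\ge c$, $|x|\le C$ and $x\notin[0,1]$. Lemma~\ref{lem:blaschke} gives
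\[
\nu=\frac1{m\delta}\,\varphi\Big(-\frac{x^2}\delta\Big)=\frac{\mathcal B(x/\sqrt\delta)+\mathcal B(x/\sqrt\delta)^{-1}}{2(1-m)}.
\]
For $0\le t\le1$,
\[
\Big|\frac{x+t}{x-t}\Big|^2=1+\frac{4t\,\Re x}{|x-t|^2}\ge e^{ct}.
\]
Taking the product over $t=\sqrt\delta\,j/d$, $1\le j\le d$, gives $|\mathcal B(x/\sqrt\delta)|\ge e^{cd\sqrt\delta}$. Therefore
\begin{equation}\label{eq:nu}
|\nu|\ge c\,\big(e^{cd\sqrt\delta}-1\big).
\end{equation}

\emph{Step 4: increments of $\psi$.} Let $\beta_h=z-\nu_0-h\nu$, so that $|\beta_h|\le C$. Since $\mathcal Q(h)^{-1}=\beta_hI_r-y(h)^T(\mathcal R-\bar{\mathcal R})y(h)$, we have
\[
\|\beta_h\mathcal Q(h)-I_r\|_F\le C\eta.
\]
For $|h|,|h'|\le\eps$, the resolvent identity and \eqref{eq:a} give
\[
\mathcal Q(h)-\mathcal Q(h')=\mathcal Q(h)\big((h-h')\nu I_r+N\big)\mathcal Q(h'),\qquad\|N\|_F\le C\sqrt d\,8^d|h-h'|\,\eta.
\]
Multiply by $\beta_h\beta_{h'}$ and take the trace:
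\[
\big|\beta_h\beta_{h'}\tr(\mathcal Q(h)-\mathcal Q(h'))-(h-h')\nu r\big|\le C\sqrt{rd}\,8^d\,|h-h'|\,\eta.
\]
By \eqref{eq:eta}, the expectation of the right-hand side is at most $Cr|h-h'|\,d^{3/2}8^d\sqrt{r/n}$. This is at most $Cr|h-h'|$, because $\sqrt{r/n}\le e^{-20d}$. Consequently
\[
|\psi(h)-\psi(h')|\ge r\,|h-h'|\,(c|\nu|-C).
\]
Take for $h'$ an independent copy of $h$. Then
\[
\sd(\tr(\Pi Q^z))\ge\sd(\psi(h))\ge r\,(c|\nu|-C)\,\sd(h)=\sqrt{r/n}\,(c|\nu|-C).
\]
We conclude with \eqref{eq:nu} and the values \eqref{eq:param} of $d$ and $\delta$.
\end{proof}

\subsection{The remaining range of parameters}

Proposition~\ref{pro:lower} is informative only when the loss factor is large. When it is bounded, a Gaussian matrix suffices.

\begin{lemma}\label{lem:gauss}
For all $1\le r\le n$ there is $p\le r$ such that a standard Gaussian $X\in\M_{p,n}$ satisfies $\sd(\tr Q^z)\ge c\sqrt{r/n}$.
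\end{lemma}

\begin{proof}
Let $S=\frac1nXX^T$. Gaussian integration by parts gives
\[
\E\big[(\|X\|_F^2-pn)\tr Q^z\big]=2\,\E\tr\big(S(zI-S)^{-2}\big).
\]
The function $\lambda\mapsto\lambda/(z-\lambda)^2$ is $C$-Lipschitz on $\R_+$, and $\E\|S-I_p\|_F^2=p(p+1)/n$. So the right-hand side is within $Cp\sqrt{p/n}$ of $2p/(z-1)^2$. Its modulus is at least $cp$ if $p\le c_1n$, for a small constant $c_1$. As $\sd(\|X\|_F^2)=\sqrt{2pn}$, the Cauchy--Schwarz inequality gives $\sd(\tr Q^z)\ge c\sqrt{p/n}$.

If $n\ge1/c_1$, take $p=\min(r,\lfloor c_1n\rfloor)$. For the finitely many other values of $n$, take $p=1$ and note that $\tr Q^z$ is not constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main} (ii)]
Multiplying $X$ by $\alpha>0$ turns $Q^z$ into $\alpha^{-2}Q^{z/\alpha^2}$. Since $z\in\CC\setminus\R_+$ is arbitrary, it suffices to treat one large absolute value of $\sigma$.

Let $L=(b/r)^{c(b/n)^{1/4}}$, with the exponent of Proposition~\ref{pro:lower}. Suppose first that $b\ge e^{40}r$. Let $n'=b\lfloor n/b\rfloor\in(n/2,n]$, and let $X'$ be the matrix \eqref{eq:example} with $n'$ in place of $n$. By Proposition~\ref{pro:cc}, the matrix $X=\sqrt{n/n'}\,(X',0)\in\M_{n',n}$ belongs to $\mathcal X(n,b)$. It has the same resolvent as $X'$, so it achieves a standard deviation of at least $\sqrt{r/n}\,(cL-C)$. Lemma~\ref{lem:gauss} provides another element of $\mathcal X(n,b)$, which achieves $c\sqrt{r/n}$. The better of the two achieves $cL\sqrt{r/n}$.

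If $b<e^{40}r$, then $L\le C$, and Lemma~\ref{lem:gauss} alone gives this bound. Finally, $u^{cu^{1/4}}$ is bounded below by a positive constant on $(0,1]$. Taking $u=b/n$ gives $L\ge c\,(n/r)^{c(b/n)^{1/4}}$.
\end{proof}

\appendix

\section{Contractions of a Hilbert couple and proof of Proposition~\ref{pro:contraction}}

The existence of the contraction in the next lemma is the finite dimensional case of Ameur's theorem \cite{Ame03}; see also \cite[Theorem 2.5]{Ame14}. We also need to control how far it is from an isometry, so we give a proof by a differential equation that yields this bound.

\begin{lemma}\label{lem:ameur}
Let $T=\diag(t_0,\dots,t_d)$ have distinct nonnegative entries. Let $a,a'\in(0,\infty)^{d+1}$ satisfy
\[
\forall s>0:\qquad\Phi(s)\equiv\sum_j\frac{a_j^2-a_j'^2}{s+t_j}\ge0.
\]
Then there are $U\in\M_{d+1}$ and $\alpha\in\R^{d+1}$ such that $\|U\|\le1$, $U^Ta=a'$, $U^TTU\preceq T$, and
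\[
\tr(T-U^TTU)\le\sum_j\frac{\alpha_j^2}{\min(a_j^2,a_j'^2)},\qquad\qquad\forall s>0:\ \Big(\sum_j\frac{\alpha_j}{s+t_j}\Big)^2\le\Phi(s).
\]
\end{lemma}

\begin{proof}
Let $L(s)=\prod_j(s+t_j)$. The polynomial $L^2\Phi$ has degree at most $2d+1$ and is nonnegative on $\R_+$. It can therefore be written $P_1^2+sP_2^2$, with real polynomials of degree at most $d$.\footnote{This is classical. The polynomials $P_1^2+sP_2^2=|P_1+i\sqrt sP_2|^2$ are stable under products. They include $s+t$ for $t\ge0$, and $(s-w)(s-\bar w)=(s-|w|)^2+2s(|w|-\Re w)$ for $w\in\CC$. The leading terms of $P_1^2$ and $sP_2^2$ cannot cancel.} Expanding $P_1/L$ and $P_2/L$ in partial fractions, we get real numbers $\alpha_j,\beta_j$ with
\begin{equation}\label{eq:sos}
\Phi(s)=\Big(\sum_j\frac{\alpha_j}{s+t_j}\Big)^2+s\Big(\sum_j\frac{\beta_j}{s+t_j}\Big)^2.
\end{equation}
Since $\Phi$ has no double pole, $\alpha_j^2=t_j\beta_j^2$.

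For $u\in[0,1]$, let $v_j(u)=((1-u)a_j^2+ua_j'^2)^{1/2}$, $g_j=\alpha_j/v_j$ and $f_j=\beta_j/v_j$. Define a matrix $N=N(u)$ by
\[
N_{jj}=\frac{f_j^2}2,\qquad\quad N_{jk}=\frac{g_jg_k-t_kf_jf_k}{t_j-t_k}\quad(j\ne k).
\]
Using $g_j^2=t_jf_j^2$ on the diagonal, one checks that
\begin{equation}\label{eq:lyap}
N+N^T=ff^T,\qquad\quad TN+N^TT=gg^T.
\end{equation}
For $s>0$ and $x=(sI+T)^{-1}v$, equations \eqref{eq:lyap} and \eqref{eq:sos} give
\[
\sum_j\frac{2(N^Tv)_jv_j}{s+t_j}=2x^T(sI+T)Nx=s(f^Tx)^2+(g^Tx)^2=\Phi(s).
\]
Comparing residues, $2(N^Tv)_jv_j=a_j^2-a_j'^2=-2v_j\dot v_j$, where the dot is the derivative in $u$. Thus $\dot v=-N^Tv$.

Let $W(u)$ solve $\dot W=NW$ with $W(1)=I$, and set $U=W(0)$. The vector $W^Tv$ is constant, so $U^Ta=a'$. By \eqref{eq:lyap}, $W^TW$ is nondecreasing in $u$, so $\|W(u)\|\le1$ on $[0,1]$. Again by \eqref{eq:lyap},
\[
T-U^TTU=\int_0^1W^Tgg^TW\,du.
\]
This matrix is positive semidefinite, and its trace is at most $\int_0^1\|g\|^2du$.
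\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:contraction}]
For $s>0$, let $m_h(s)=\sum_ja_j(h)^2/(s+t_j)=m_0(s)+h\varphi(s)$. We have $\frac1{2s}\le m_0(s)\le\frac1s$, so Lemma~\ref{lem:blaschke} gives
\[
(1-2\eps)\,m_0\le m_{\pm\eps}\le(1+2\eps)\,m_0.
\]
Take $a=a(\mp\eps)$ and $a'=(1-2\eps)a(\pm\eps)$. Then $\Phi=m_{\mp\eps}-(1-2\eps)^2m_{\pm\eps}$ satisfies $0\le\Phi(s)\le8\eps/s$. Lemma~\ref{lem:ameur} provides $U$, and only the trace bound remains to be checked.

The polynomial $P_1(s)=L(s)\sum_j\alpha_j/(s+t_j)$ has degree at most $d$ and is bounded by $\sqrt{8\eps}\,3^{d+1}$ on $[1,2]$. The map $s\mapsto2s-3$ sends $[1,2]$ to $[-1,1]$ and $[-1,0]$ to $[-5,-3]$. By the extremal property of the Chebyshev polynomial of degree $d$, whose value at $5$ is at most $10^d$,
\[
|P_1(-t_j)|\le10^d\sqrt{8\eps}\,3^{d+1}.
\]
On the other hand,
\[
|L'(-t_j)|=d^{-2d}\prod_{k\ne j}|k^2-j^2|\ge\frac{(d-j)!\,(d+j)!}{2d^{2d}}\ge\frac{(d!)^2}{2d^{2d}}\ge\frac{e^{-2d}}2.
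\]
Since $\alpha_j=P_1(-t_j)/L'(-t_j)$, we get $\alpha_j^2\le288\,\eps\,(900e^4)^d\le288\,\eps\,e^{11d}$. By \eqref{eq:a}, $\min(a_j^2,a_j'^2)\ge1/(5d)$. Therefore
\[
\tr(T-U^TTU)\le1440\,d(d+1)\,e^{11d}\eps\le e^{19d}\eps\le\frac1r,
\]
where the last step uses $r\eps\le e^{-20d}$.
\end{proof}

\end{document}
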